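# Logarithmically Many Duty Vectors Expose Noncommutativity in Periodic Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cyclically switched linear system, a commutator produced by a feedforward coupling does not affect the Floquet spectrum. We ask whether this is the only way for noncommutativity to remain invisible. It is not. For every $r$, we construct a system of dimension $2^{r+1}-1$ that has exactly the multipliers of its stable averaged model under every schedule using at most $r$ duty vectors, yet is destabilized by a schedule using $r+1$. We prove that this exponential dimension is necessary. In dimension $n$, whatever the number of modes, exactness of averaging on $\lfloor\log_2(n+1)\rfloor+1$ duty vectors forces simultaneous triangularizability. The Floquet spectra on $\lfloor2\log_2n\rfloor+1$ duty vectors determine the generators up to similarity and feedforward couplings. Both counts are within one of optimal, and the second is optimal when $n$ is a power of two.

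## I. Introduction

The Floquet spectrum decides the stability of a periodically switched system, but it does not record every interaction among the modes. Consider

$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n .$$

A cycle of length $\tau$ runs through modes $1,\dots,m$ and spends time $\alpha_i\tau$ in mode $i$. The duty vector $\alpha$ belongs to a nonempty convex subset $\mathcal A$ of the probability simplex $\Delta^{m-1}$. The propagator of one cycle and the averaged generator are

$$\Phi(\tau,\alpha)=e^{\tau\alpha_mA_m}\cdots e^{\tau\alpha_1A_1},\qquad S(\alpha)=\sum_i\alpha_iA_i .$$

An *$r$-level schedule* is a periodically repeated sequence $\boldsymbol\alpha=(\alpha^1,\dots,\alpha^L)$ in $\mathcal A$ with at most $r$ distinct entries, as in quantized pulse-width modulation. Its monodromy and averaged propagator are

$$\Phi(\tau,\boldsymbol\alpha)=\Phi(\tau,\alpha^L)\cdots\Phi(\tau,\alpha^1),\qquad \Psi(\tau,\boldsymbol\alpha)=e^{\tau\sum_jS(\alpha^j)} .$$

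Fixed cyclic switching is the case $r=1$.

For fixed schedules, stability has been characterized through Floquet theory [2] and certified through exponential splitting [3]. Mallik and Chopra [1] give a certificate, uniform over duty vectors, in terms of a weighted commutator graph. In their example, strengthening one edge of this graph degrades the certificate but leaves the Floquet spectrum unchanged, because the coupling responsible is feedforward. The extreme case is a simultaneously triangularizable system, familiar from the Lie-algebraic criterion of [4], for which averaging predicts every multiplier exactly. We ask the converse question. *Must a coupling that the Floquet spectrum cannot see be feedforward? If not, how many duty vectors must a schedule alternate among to expose it?*

The closest earlier work is algebraic. Traces of arbitrary products decide triangularizability [5], [6] and determine the irreducible diagonal blocks of a matrix tuple [7], [8]. Spectra of single linear combinations do neither [9], [10]; see [11] for the invariant-theoretic formulation. For $2\times2$ matrices, triangularizability can be tested on triples [12]. In dimension $n$, invariants involving $n^2+1$ of the matrices determine the diagonal blocks [13], and the degree bound of [14] lowers this count to $O(n\log n)$. Tests that select individual modes need at least $n$ of them, as the matrix units $E_{12},E_{23},\dots,E_{n1}$ show. Duty vectors give access to linear combinations of the modes, and we know of no earlier sublinear bound on how many are needed.

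We show that the answer is logarithmic. Let $V\subseteq\mathbb C^m$ be the complex span of $\mathcal A$, and extend $S$ linearly to $V$. If $\mathcal A$ has interior in the simplex, as in the example of [1], then $V=\mathbb C^m$ and statements about $S(V)$ are statements about the modes themselves. Triangular forms are taken over $\mathbb C$.

Averaging is *exact on $r$ levels* if $\Phi(\tau,\boldsymbol\alpha)$ and $\Psi(\tau,\boldsymbol\alpha)$ have the same characteristic polynomial for all $\tau>0$ and all $r$-level schedules. Two systems with the same $n,m,\mathcal A$ are *isospectral on $r$ levels* if their monodromies agree in this sense. They are *feedforward equivalent* if $v\mapsto S(v)$ and $v\mapsto S'(v)$, $v\in V$, have block triangular forms with the same irreducible diagonal blocks, up to order. The results hold for all $m$ and all convex $\mathcal A$:

- The least $r\ge1$ for which isospectrality always implies feedforward equivalence in dimension $n$ satisfies
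$$2\lfloor\log_2n\rfloor+1\le r_{\rm id}(n)\le\lfloor2\log_2n\rfloor+1. \tag{1}$$
- The least $r\ge1$ for which exactness always implies that $S(V)$ is simultaneously triangularizable satisfies
$$\lfloor\log_2(n+1)\rfloor\le r_{\rm ex}(n)\le\lfloor\log_2(n+1)\rfloor+1. \tag{2}$$
The lower value is the exact threshold among systems in which every $S(v)$ has a single eigenvalue.
- Below the threshold, the hidden couplings can destabilize the system. We give a three-mode system for which averaging is exact and stable at every period and every fixed duty vector, but which becomes unstable when two duty vectors alternate.

## II. Identification from Floquet Spectra

We use two classical facts about complex matrices.

**(F1)** A set of matrices is simultaneously triangularizable if, in the unital algebra it generates, the ideal generated by its pairwise commutators consists of nilpotent matrices [5], [6].

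**(F2)** Traces of products generate the polynomial invariants of matrix tuples under simultaneous similarity. Two tuples of the same size have equal traces of all products exactly when they have the same irreducible diagonal blocks, up to similarity and order [7], [8].

### A. Reduction to the averaged generators

**Lemma 1 (Fast-switching limit).** *Let $H\subseteq V$ be a subspace of dimension at most $r$.*

*(a) If two systems are isospectral on $r$ levels, then for all $L$ and all $v_1,\dots,v_L\in H$,*
$$\operatorname{tr}S(v_1)\cdots S(v_L)=\operatorname{tr}S'(v_1)\cdots S'(v_L).$$

*(b) If averaging is exact on $r$ levels, then $S(H)$ is simultaneously triangularizable.*

*Proof.* Fix $\alpha^1,\dots,\alpha^r\in\mathcal A$ and put
$$D_j(\tau)=\frac{\Phi(\tau,\alpha^j)-I}{\tau}.$$
This function is entire in $\tau$, and $D_j(0)=S(\alpha^j)$. A product of the $D_j$ expands into a linear combination of $I$ and monodromies of $r$-level schedules.

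In case (a), such a product therefore has the same trace in both systems. In case (b), its trace does not depend on the order of its factors, because $\Psi$ does not depend on the order of the cycles. Letting $\tau\to0$ gives the same identities for products of the $S(\alpha^j)$.

These identities are polynomial and homogeneous in each $\alpha^j$. The cone over $\mathcal A$ is convex, so it has interior in its real span. The identities thus extend to arbitrary $r$-tuples in $V$. Taking a tuple that spans $H$ and expanding multilinearly proves (a).

In case (b), we obtain $\operatorname{tr}(Y[S(v),S(v')]Y')=0$ for $v,v'\in H$ and all $Y,Y'$ in the unital algebra generated by $S(H)$. Every element of the commutator ideal then has all positive powers traceless, and so is nilpotent. Now (F1) applies. ∎

### B. A rank inequality for multilinear forms

Let $P$ be a nonzero $L$-linear form on a complex vector space. For $0\le j\le L$, let $W_j(P)$ be the span of the forms $P(v_1,\dots,v_j,\cdot,\dots,\cdot)$, and let $R_j(P)=\dim W_j(P)$. These are the Hankel ranks of realization theory and noncommutative complexity [15], [16]. Since $R_0=R_L=1$, we may define
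$$\Sigma(P):=\sum_{j=0}^{L-1}R_j(P)=\sum_{j=1}^{L}R_j(P).$$

The $N\times N$ determinant has $R_j=\binom Nj$, so $\Sigma=2^N-1$. The next lemma shows that this is the minimum among nonzero forms vanishing on all hyperplanes. Its differentiation step adapts the kernel-to-image argument familiar from matrix spaces of bounded rank [17].

**Lemma 2 (Rank doubling).** *Let $P$ be a nonzero $L$-linear form on a space $V$ of dimension $N\ge1$, and let $d\ge1$ be an integer. Suppose that, for every hyperplane $H\subset V$, the form vanishes whenever fewer than $d$ of its arguments lie outside $H$. Then*
$$\Sigma(P)\ge(2^N-1)d .$$

*Proof.* We induct on $N$. The hypothesis forces $L\ge d$, and $\Sigma(P)\ge L$. This settles $N=1$.

Let $N\ge2$, and let $u$ be a variable vector. Scan the positions $p=1,\dots,L$ in order. *Freeze* position $p$ if substituting $u$ there and in all previously frozen positions leaves a function that is not identically zero in $u$ and the remaining arguments. Let $F$ be the set of frozen positions, and let $p_1<\dots<p_K$ be the others. Note that $1\in F$.

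Choose $u_0$ so that substituting it at all frozen positions gives a nonzero $K$-linear form $Q$. Then $u_0\ne0$. By the freezing rule, $Q$ vanishes when any argument equals $u_0$, so it descends to $V/\mathbb Cu_0$.

Applying the hypothesis to hyperplanes containing $u_0$ shows that $K\ge d$ and that $Q$ satisfies the hypothesis on this quotient. Also, $Q$ is nonzero on any hyperplane complementary to $u_0$. Applying the hypothesis to such a hyperplane gives $|F|\ge d$. Hence
$$\Sigma(Q)\ge(2^{N-1}-1)d,\qquad |F|\ge d. \tag{3}$$

We claim that
$$R_{p_i-1}(P)\ge R_{i-1}(Q)+R_i(Q),\qquad 1\le i\le K. \tag{4}$$
Put $p=p_i$, and let $\iota_v:W_{p-1}(P)\to W_p(P)$ denote insertion of $v$ at position $p$. For $y=(y_1,\dots,y_{i-1})$, define $w_y(u)\in W_{p-1}(P)$ by filling the first $p-1$ positions, with $u$ at the frozen ones and $y$ at the others. Since $p$ was not frozen,
$$\iota_u w_y(u)=0\qquad\text{for all }u,y.$$
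Differentiating at $u_0$ in the direction $v$ gives
$$\iota_vw_y(u_0)=-\iota_{u_0}\,\partial_vw_y(u_0),\qquad \partial_vw_y(u_0)\in W_{p-1}(P).$$
Consequently,
$$U:=\operatorname{span}_y\{w_y(u_0)\}\subseteq\ker\iota_{u_0},\qquad U':=\operatorname{span}_{y,v}\{\iota_vw_y(u_0)\}\subseteq\operatorname{im}\iota_{u_0}.$$
Rank–nullity gives $R_{p-1}(P)\ge\dim U+\dim U'$. Substituting $u_0$ at the frozen positions after $p$ maps $U$ onto $W_{i-1}(Q)$ and $U'$ onto $W_i(Q)$. This proves (4).

Sum (4) over $i$, and add $R_{p-1}(P)\ge1$ for each $p\in F$. By (3),
$$\Sigma(P)\ge2\Sigma(Q)+|F|\ge(2^N-1)d. \qquad ∎$$

**Theorem 3 (Invisible couplings are feedforward).** *If two systems of dimension $n$ are isospectral on $r$ levels and $2^r>n^2$, then they are feedforward equivalent.*

*Proof.* For finite sequences in $V$, define
$$f(v_1,\dots,v_j)=\operatorname{tr}S(v_1)\cdots S(v_j)-\operatorname{tr}S'(v_1)\cdots S'(v_j),$$
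with value $0$ on the empty sequence. Suppose the systems are not equivalent. By (F2), there is a least $L\ge1$ such that $f$ is nonzero on $V^L$.

Choose a minimal subspace $V_0$ for which the restriction $P$ of $f$ to $V_0^L$ is nonzero. Lemma 1(a) gives $\dim V_0\ge r+1$. By minimality, Lemma 2 applies with $d=1$, so
$$\sum_{j=0}^LR_j(P)\ge2^{r+1}.$$

Form the matrix whose rows and columns are indexed by sequences of at most $L$ basis vectors of $V_0$, and whose entry is $f$ evaluated on their concatenation. Each entry has the form $\operatorname{tr}(YZ)-\operatorname{tr}(Y'Z')$, where $Y,Y'$ depend on the row and $Z,Z'$ on the column. The rank is therefore at most $2n^2$.

Now group the rows and columns by length. Block $(i,j)$ vanishes for $i+j<L$, and block $(j,L-j)$ has rank $R_j(P)$. This block triangular pattern makes the rank at least $\sum_jR_j(P)$. Thus $2^{r+1}\le2n^2$, a contradiction. ∎

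When $V=\mathbb C^m$, the converse holds for any number of levels, since the spectrum of a block triangular monodromy depends only on its diagonal blocks.

## III. Exactness of the Averaged Model

Deciding whether averaging is exact takes only half as many levels. To prove this, we bound the ranks in Lemma 2 by dimensions in the state space, rather than in the space of matrices.

A *family of size $n$* on a finite-dimensional complex space $V$ is a finite list $X=(X_1,\dots,X_q)$ of linear maps $V\to\mathbb C^{n\times n}$. A *product of length $L$* is a matrix
$$X_{a_L}(v_L)\cdots X_{a_1}(v_1),$$
and the $v_j$ are its *arguments*. The family is *nilpotent on a subspace $H$* if all sufficiently long products with arguments in $H$ vanish. By (F2), this is equivalent to all nonempty products with arguments in $H$ being traceless. Call the family *critical* if it is nilpotent on every hyperplane but not on $V$.

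We use Borel's theorem that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point [18]. It was applied to extremal spaces of nilpotent elements in [19]. Here the group acts on the arguments of the family.

**Lemma 4 (Cyclic normal form).** *If $V$ carries a critical family, then it carries one of the least possible size $n$ with the following properties, for some integers $\ell\ge1$ and $C\ge0$.*

*(a) There is a decomposition $\mathbb C^n=\bigoplus_{j\in\mathbb Z/\ell}E_j$ with $X_a(v)E_j\subseteq E_{j+1}$ for all $a,v,j$.*

*(b) For every hyperplane $H$, a nonzero product of length $L$ has at least $L/\ell-C$ arguments outside $H$.*

*Proof.* Every critical family of least size is irreducible, since a reducible one would have a smaller critical family as a diagonal block.

Fix this size $n$ and a value of $q$ for which it occurs. The families that are nilpotent on every hyperplane form a closed cone $Z$, stable under similarity and under $\mathrm{GL}(V)$. Consider its projective quotient $\operatorname{Proj}\mathbb C[Z]^{\mathrm{GL}_n}$ [20]. By (F2), the points of this projective variety are classes of critical families, where $X'$ and $X$ are identified when $X'$ and $cX$ have the same traces for some $c\ne0$. By irreducibility, this means that $X'$ is similar to $cX$.

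Choose a basis $e_1,\dots,e_N$ of $V$. Let $B$ be the group of invertible maps with $be_i\in\operatorname{span}(e_i,\dots,e_N)$ for all $i$. Borel's theorem gives a critical family $X$ such that, for every $b\in B$, there are $c\ne0$ and $g\in\mathrm{GL}_n$ with
$$X_a(bv)=c\,gX_a(v)g^{-1}\qquad\text{for all }a,v. \tag{5}$$

Apply (5) to $b=\operatorname{diag}(\pi_1,\dots,\pi_N)$, where the $\pi_i$ are distinct primes, and put $\theta_i=\pi_i/c$. Then
$$gX_a(e_i)g^{-1}=\theta_iX_a(e_i). \tag{6}$$
For $\kappa\in\mathbb Z^N$, write $\theta^\kappa=\prod_i\theta_i^{\kappa_i}$ and $\deg\kappa=\sum_i\kappa_i$. Let $\Gamma=\{\kappa:\theta^\kappa=1\}$. If $\deg\kappa=0$, then $\theta^\kappa=\prod_i\pi_i^{\kappa_i}$. Unique factorization therefore shows that $\deg$ is injective on $\Gamma$.

For a product whose arguments are basis vectors, define its *content* $\kappa$ by letting $\kappa_i$ count the occurrences of $e_i$. Some such nonempty product has nonzero trace. Its content lies in $\Gamma$ by (6). All entries of this content are positive, because $X$ is nilpotent on the coordinate hyperplanes. Hence
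$$\Gamma=\mathbb Z\mu,\qquad \mu_i\ge1\ \text{ for all }i.$$
Set $\ell=\deg\mu$.

By (6), $X_a(e_i)$ maps the generalized $\lambda$-eigenspace of $g$ into the generalized $\theta_i\lambda$-eigenspace. Choose a representative $\lambda_0$ of each coset of the group $\{\theta^\kappa\}$ that meets the spectrum of $g$. Assign to the eigenvalue $\lambda_0\theta^\kappa$ the residue of $\deg\kappa$ modulo $\ell$. This is well defined, and grouping the generalized eigenspaces by residue proves (a).

If a product of length $L$ and content $\kappa$ is nonzero, then $\theta^\kappa$ is a ratio of two eigenvalues of $g$. So $\kappa\in\kappa^0+\mathbb Z\mu$, with $\kappa^0$ in a fixed finite set. It follows that
$$\kappa_N=\kappa_N^0+\mu_N\,\frac{L-\deg\kappa^0}{\ell}\ge\frac L\ell-C$$
for a constant $C$. By multilinearity, (b) holds for $H_0=\operatorname{span}(e_1,\dots,e_{N-1})$.

By (5), it holds with the same $C$ for every $bH_0$, that is, for every hyperplane not containing $e_N$. These hyperplanes are dense. For any other $H$, a nonzero product violating (b) would remain nonzero after a small perturbation of $H$ together with the arguments lying in it. Hence (b) holds for all $H$. ∎

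**Lemma 5 (Nilpotency threshold).** *If a family of size $n$ is nilpotent on every subspace of dimension at most $r$, but not on $V$, then $n\ge2^{r+1}-1$.*

*Proof.* Restrict to a minimal subspace on which the family is not nilpotent. Its dimension $N$ is at least $r+1$, and the restricted family is critical. It suffices to prove $n\ge2^N-1$ for the family of Lemma 4.

Let $L=k\ell$ with $k>C$. Some product of length $L$ is nonzero. We can therefore choose indices $a_j$, a vector $\xi$ in a single summand $E_{j_0}$, and a row vector $\zeta$ such that
$$P(v_1,\dots,v_L)=\zeta X_{a_L}(v_L)\cdots X_{a_1}(v_1)\xi$$
is a nonzero form.

Lemma 4(a) gives $R_j(P)\le\dim E_{j_0+j}$, so $\Sigma(P)\le kn$. By Lemma 4(b), Lemma 2 applies with $d=k-C$. Thus
$$kn\ge(2^N-1)(k-C).$$
Divide by $k$ and let $k\to\infty$. ∎

**Theorem 6 (Exact averaging forces triangular form).** *If averaging is exact on $r$ levels and $2^r>n+1$, then $S(V)$ is simultaneously triangularizable. If every $S(v)$ has a single eigenvalue, the condition $2^{r+1}>n+1$ suffices.*

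*Proof.* Choose $u\in V$ maximizing the number $s$ of distinct eigenvalues of $S(u)$. Let $\Pi_1,\dots,\Pi_s$ be the projections onto its generalized eigenspaces, which are polynomials in $S(u)$. Define linear maps on $V$ by
$$\chi_i(v)=\frac{\operatorname{tr}(\Pi_iS(v))}{\operatorname{tr}\Pi_i},\qquad X_{ij}(v)=\Pi_i\big(S(v)-\chi_i(v)I\big)\Pi_j .$$
Then
$$S(v)=\sum_i\chi_i(v)\Pi_i+\sum_{i,j}X_{ij}(v). \tag{7}$$

Let $H$ be a subspace of dimension at most $r$ containing $u$. By Lemma 1(b), there is a basis in which $S(H)$, and hence each $\Pi_i$, is upper triangular. The diagonal entries of $S(v)$ are linear forms on $H$. Two of them that agree at $u$ agree on all of $H$, since otherwise a generic element of $S(H)$ would have more than $s$ distinct eigenvalues.

At the positions where $\Pi_i$ has diagonal entry $1$, the diagonal entry of $S(v)$ is therefore $\chi_i(v)$. So every $X_{ij}(v)$ with $v\in H$ is strictly upper triangular. In particular, $X$ is nilpotent on every subspace of dimension at most $r-1$. Since $n<2^r-1$, Lemma 5 shows that $X$ is nilpotent on $V$.

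Let $G_k$ be the span of the ranges of all products of length $k$, with $G_0=\mathbb C^n$. These subspaces decrease to zero and are invariant under every $\Pi_i$. By (7), $S(v)$ preserves them and acts on $G_k/G_{k+1}$ as $\sum_i\chi_i(v)\Pi_i$. These induced maps are simultaneously diagonalizable, so $S(V)$ is simultaneously triangularizable.

If $s=1$, take $u=0$. Then $X$ is nilpotent on every subspace of dimension at most $r$, and Lemma 5 needs only $n<2^{r+1}-1$. ∎

When $V=\mathbb C^m$, the converse follows by comparing the diagonal entries of $\Phi$ and $\Psi$.

**Remark 7 (One generic period suffices).** Let $r$ be as in Theorem 3 or Theorem 6, and suppose the conclusion of that theorem fails. Then one of the trace identities in the proof of Lemma 1 fails for a product of at most $2n^2$ factors. For Theorem 3, this follows from $L+1\le\sum_jR_j(P)\le2n^2$. For Theorem 6, it follows because products of length less than $n^2$ span the generated algebra.

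The corresponding discrepancy for the $D_j(\tau)$ is analytic in $(\tau,\alpha^1,\dots,\alpha^r)$ and not identically zero. So for almost every period and almost every choice of $r$ levels in $\mathcal A$, some schedule of at most $2n^2$ cycles on those levels reveals a spectral mismatch.

## IV. Extremal Systems and Numerical Example

The lower bounds come from the classical exterior and Clifford algebras. Each is realized in two ways: on a convex duty set in which some duty fractions are tied together, and on the whole simplex in twice the dimension.

### A. Systems attaining the lower bounds

The second realization is the same in both cases. Given a real linear matrix function $T(v)$ on $\mathbb R^N$ and $\beta>0$, define $N+1$ modes by
$$A_i=\beta\begin{bmatrix}0&0\\T(e_i)&0\end{bmatrix}-I\quad(i\le N),\qquad A_{N+1}=\beta\begin{bmatrix}0&I\\0&0\end{bmatrix}-I. \tag{8}$$
For $\alpha=(v,\alpha_{N+1})\in\Delta^N$,
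$$\Phi(\tau,\alpha)=e^{-\tau}\begin{bmatrix}I&\beta\tau\alpha_{N+1}I\\0&I\end{bmatrix}\begin{bmatrix}I&0\\\beta\tau T(v)&I\end{bmatrix}. \tag{9}$$
Write $S(\alpha)=\beta M(\alpha)-I$. At the $N$ duty vectors $(e_i/2,1/2)$,
$$M(e_i/2,1/2)^2=\tfrac14\operatorname{diag}\big(T(e_i),T(e_i)\big). \tag{10}$$

**Theorem 8 (Hidden instability).** *For every $r\ge1$, there is a system of dimension $2^{r+1}-1$ with a convex duty set such that:*

*(a) for every $\tau>0$ and every $r$-level schedule of $L$ cycles, $\Phi$ and $\Psi$ have the single eigenvalue $e^{-L\tau}$;*

*(b) every $S(v)$ has a single eigenvalue, but $S(V)$ is not simultaneously triangularizable;*

*(c) for every sufficiently small $\tau>0$, some $(r+1)$-level schedule is exponentially unstable.*

*The same holds in twice this dimension with $m=r+2$ and $\mathcal A=\Delta^{m-1}$.*

*Proof.* Put $N=r+1$ and take the state space $\bigoplus_{j=0}^{N-1}\Lambda^j\mathbb R^N$. Identify $\Lambda^N\mathbb R^N$ with $\Lambda^0\mathbb R^N$ through the determinant. Let $T_j(v)$ act as $\omega\mapsto v\wedge\omega$ on $\Lambda^j$ and as zero on the other summands. Set $T=\sum_jT_j$.

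Every product of $2N-1$ factors $T_j(v)$ with arguments in a hyperplane vanishes. Indeed, a homogeneous vector that is not annihilated reaches $\Lambda^0$ within $N-1$ steps. The next $N$ steps either annihilate it or multiply it by a determinant of dependent vectors. The same argument applies to complex arguments. On the other hand, $T(e_N)\cdots T(e_1)$ acts on $\Lambda^0$ as $\pm1$, so some positive power of it has nonzero trace.

Take the $N^2$ modes $A_{ij}=\beta NT_j(e_i)-I$, ordered by $j$ and then by $i$. Let
$$\mathcal A=\{\alpha:\alpha_{ij}=v_i/N,\ v\in\Delta^{N-1}\}.$$
Since $T_j(v)T_j(v')=0$,
$$\Phi(\tau,\alpha)=e^{-\tau}\big(I+\beta\tau T_{N-1}(v)\big)\cdots\big(I+\beta\tau T_0(v)\big).$$
Moreover, $S(\alpha)=\beta M(\alpha)-I$ with $M(\alpha)=T(v)$. The vectors $v$ of any $r$ levels lie in a hyperplane, so the corresponding $T_j(v)$ are simultaneously strictly triangularizable. This proves (a).

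Every $M(\alpha)$ is nilpotent, also for $\alpha\in V$. Yet there is an $N$-level sequence with
$$\operatorname{tr}M(\alpha^L)\cdots M(\alpha^1)\ne0. \tag{11}$$
A common triangular form of nilpotent matrices would be strictly triangular, contradicting (11). This proves (b).

The trace of $e^{s_LM(\alpha^L)}\cdots e^{s_1M(\alpha^1)}$ is a polynomial in $s$. Its coefficient of $s_1\cdots s_L$ is the trace in (11), so it is unbounded on the positive orthant. Choose $s_j>0$ for which this product has spectral radius greater than $2$, and take $\beta>\sum_js_j/\log2$.

Hold level $\alpha^j$ for $\lceil s_j/(\beta\tau)\rceil$ cycles. As $\tau\to0$, the Lie product formula shows that the monodromy converges to
$$e^{-\sum_js_j/\beta}\,e^{s_LM(\alpha^L)}\cdots e^{s_1M(\alpha^1)}.$$
This matrix has spectral radius greater than $1$, which proves (c).

For the whole simplex, use (8) with the same $T$. A nonzero product of the two kinds of off-diagonal matrices in (8) must alternate between them. Long products therefore vanish when the vectors $v$ lie in a hyperplane. This gives (a) through (9), and also the nilpotency of each $M(\alpha)$. Equation (10) gives (11), and the rest is unchanged. ∎

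**Theorem 9 (Isospectral pairs).** *For every $k\ge1$, there are two systems of dimension $2^k$ with a convex duty set that are isospectral on $2k$ levels but not feedforward equivalent. The same holds in dimension $2^{k+1}$ with $\mathcal A=\Delta^{m-1}$.*

*Proof.* Let $N=2k+1$. There are pairwise anticommuting real $2^k\times2^k$ matrices $\gamma_1,\dots,\gamma_N$ with
$$\gamma_i^2=\pm I,\qquad \gamma_1\cdots\gamma_N=\pm I.$$
To construct them, start from the scalar $1$ and repeatedly replace the list $(\gamma_i)$ by $(\gamma_i\otimes J_1,\ I\otimes J_2,\ I\otimes J_2J_1)$, where
$$J_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad J_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
The map $\gamma(v)=\sum_iv_i\gamma_i$ satisfies
$$\gamma(v)\gamma(w)+\gamma(w)\gamma(v)=2\langle v,w\rangle I \tag{12}$$
for a nondegenerate symmetric bilinear form.

If $\langle w,w\rangle\ne0$, conjugation by $\gamma(w)$ sends $\gamma(v)$ to $-\gamma(v)$ for all $v\in w^\perp$. Such hyperplanes are dense. By continuity, $\gamma$ and $-\gamma$ have equal traces on all products with arguments in any one hyperplane. They are not equivalent, since the nonzero trace of $\gamma_1\cdots\gamma_N$ changes sign.

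For the first system, take the $2N$ modes $\gamma_1,\dots,\gamma_N,\gamma_N,\dots,\gamma_1$ with
$$\mathcal A=\{\alpha\in\Delta^{2N-1}:\alpha_i=\alpha_{2N+1-i}\}.$$
For the second, negate every mode. The averaged generators are $\gamma$ and $-\gamma$, so the systems are not feedforward equivalent.

Each $e^{t\gamma_i}$ is a combination of $I$ and $\gamma_i$. By (12), the map $Y\mapsto e^{t\gamma_i}Ye^{t\gamma_i}$ preserves $\mathbb RI+\gamma(\mathbb R^N)$. Hence $\Phi(\tau,\alpha)=cI+\gamma(v)$ for some $c$ and $v$. The computation uses only (12), which $-\gamma$ also satisfies, so $\Phi'(\tau,\alpha)=cI-\gamma(v)$ with the same $c$ and $v$.

The vectors $v$ of any $2k$ levels lie in a hyperplane. The two monodromies of a schedule on these levels thus have equal traces of all powers, and hence equal characteristic polynomials.

For the whole simplex, use (8) with $T=\gamma$ and $T=-\gamma$. By (9), the trace of a monodromy is a fixed linear combination of traces of products of the $T(v)$ at its levels, which gives isospectrality. Equation (10) gives inequivalence. ∎

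Adding a diagonal block $-I$ to every mode extends both constructions to all larger dimensions. Together with Theorems 3 and 6, this proves (1) and (2). If only $\mathcal A=\Delta^{m-1}$ is allowed, the lower bounds decrease by at most two and one, respectively.

### B. A three-mode system

The smallest case of Theorem 8 on the whole simplex has $n=6$ and $m=3$. It is (8) with the classical nilpotent pencil (cf. [6], [10])
$$T(v)=\begin{bmatrix}0&-v_2&v_1\\v_1&0&0\\v_2&0&0\end{bmatrix}.$$
Take $\beta=4$. The commutator graph has edges $\{1,3\}$ and $\{2,3\}$. For every $\tau>0$ and every $\alpha\in\Delta^2$, all six multipliers equal $e^{-\tau}$. The Floquet threshold of [1] is therefore infinite throughout the simplex.

Now alternate the duty vectors $(\tfrac12,0,\tfrac12)$ and $(0,\tfrac12,\tfrac12)$. Let $q_k$ denote the first three coordinates of $e^{k\tau}x(k\tau)$. By (9),
$$q_{k+1}-2q_k+q_{k-1}=c\,T(e_{j_k})q_k,\qquad c=4\tau^2,$$
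where $j_k$ alternates between $1$ and $2$. For $\lambda>1$, a nonzero solution with $q_{k+2}=\lambda q_k$ exists exactly when $z=\lambda+\lambda^{-1}-2$ is an eigenvalue of
$$\big(2I+cT(e_1)\big)\big(2I+cT(e_2)\big)-4I=\begin{bmatrix}c^2&-2c&2c\\2c&-c^2&0\\2c&0&0\end{bmatrix}.$$
The characteristic polynomial is $z^3-c^4z-4c^4$, which has exactly one positive root.

### C. Results

The positive root gives a multiplier $e^{-2\tau}\lambda$ of the two-cycle monodromy. This multiplier exceeds $1$ exactly when the polynomial is negative at $z=4\sinh^2\tau$, that is, when
$$\sinh^3\tau<4\tau^4\cosh\tau .$$
Table I compares it with the multiplier at constant duty.

**Table I. Multipliers over two cycles.**

| $\tau$ | Any fixed duty vector, $e^{-2\tau}$ | Positive root $z$ | Alternating duty vectors, $e^{-2\tau}\lambda$ |
|---|---|---|---|
| 0.2 | 0.670 | 0.139 | 0.972 |
| 0.5 | 0.368 | 1.796 | 1.292 |
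| 1.0 | 0.135 | 17.71 | 2.661 |
| 2.0 | 0.018 | 258.0 | 4.762 |

At fixed duty, this system has the same Floquet spectra as $\dot x=-x$. Its commutator edges are as invisible as the feedforward edge in [1], but they destabilize the system when the duty is modulated.

## V. Conclusion and Future Work

Feedforward structure is not the only reason a commutator can be absent from the Floquet spectrum of fixed cyclic switching. It becomes the only reason once schedules may alternate among logarithmically many duty vectors. About $\log_2n$ levels decide whether averaging is exact, and about $2\log_2n$ determine the irreducible diagonal blocks. We determined these thresholds exactly for generators with a single eigenvalue and for dimensions that are powers of two, respectively. In general, a gap of at most one level remains in (1) and (2). Closing it, and finding the exact thresholds on the whole simplex, are left open.

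## References

[1] D. Mallik and N. Chopra, "Commutator-driven stability bounds for periodic switching," *IEEE Control Syst. Lett.*, 2026, arXiv:2607.05829.

[2] C. Gökçek, "Stability analysis of periodically switched linear systems using Floquet theory," *Math. Probl. Eng.*, no. 1, pp. 1–10, 2004.

[3] M. Porfiri, D. G. Roberson, and D. J. Stilwell, "Fast switching analysis of linear switched systems using exponential splitting," *SIAM J. Control Optim.*, vol. 47, 2008.

[4] D. Liberzon, J. P. Hespanha, and A. S. Morse, "Stability of switched systems: a Lie-algebraic condition," *Syst. Control Lett.*, vol. 37, 1999.

[5] N. H. McCoy, "On the characteristic roots of matric polynomials," *Bull. Amer. Math. Soc.*, vol. 42, 1936.

[6] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*. Springer, 2000.

[7] M. Artin, "On Azumaya algebras and finite dimensional representations of rings," *J. Algebra*, vol. 11, 1969.

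[8] C. Procesi, "The invariant theory of $n\times n$ matrices," *Adv. Math.*, vol. 19, 1976.

[9] T. S. Motzkin and O. Taussky, "Pairs of matrices with property L," *Trans. Amer. Math. Soc.*, vol. 73, 1952.

[10] B. Mathes, M. Omladič, and H. Radjavi, "Linear spaces of nilpotent matrices," *Linear Algebra Appl.*, vol. 149, 1991.

[11] M. Losik, P. W. Michor, and V. L. Popov, "On polarizations in invariant theory," *J. Algebra*, vol. 301, 2006, arXiv:math/0505072.

[12] C. A. A. Florentino, "Simultaneous similarity and triangularization of sets of 2 by 2 matrices," *Linear Algebra Appl.*, vol. 431, 2009, arXiv:0809.3032.

[13] M. Domokos, "Typical separating invariants," *Transform. Groups*, vol. 12, 2007, arXiv:math/0511300.

[14] H. Derksen and V. Makam, "Algorithms for orbit closure separation for invariants and semi-invariants of matrices," *Algebra Number Theory*, vol. 14, 2020.

[15] M. Fliess, "Matrices de Hankel," *J. Math. Pures Appl.*, vol. 53, 1974.

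[16] N. Nisan, "Lower bounds for non-commutative computation," in *Proc. 23rd ACM Symp. Theory of Computing*, 1991.

[17] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[18] A. Borel, *Linear Algebraic Groups*, 2nd ed. Springer, 1991, Theorem 10.4.

[19] J. Draisma, H. Kraft, and J. Kuttler, "Nilpotent subspaces of maximal dimension in semi-simple Lie algebras," *Compos. Math.*, vol. 142, 2006.

[20] D. Mumford, J. Fogarty, and F. Kirwan, *Geometric Invariant Theory*, 3rd ed. Springer, 1994, Ch. 1.
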